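# Quasimonotone Variational Inequalities: A Converse to Qualitative Stability

Claude

*Autonomous unpublished manuscript*

We study rules which assign to every convex body of a Banach space a nonempty set of its points. Suppose that a rule has a closed graph and convex values, keeps its solutions when the body shrinks around them, and ignores inactive constraints. We prove that it is then the solution map of a quasimonotone Stampacchia variational inequality, and we determine the operators which arise. For single-valued rules the last hypothesis is automatic.

Applications are given to Hölder stability, to quasiconvex programming in separable spaces and to bargaining with any number of players.

*Keywords:* Quasimonotone variational inequality, stability, star-solution, independence of irrelevant alternatives, drop theorem, quasiconvex programming

*2020 Mathematics Subject Classification:* Primary 49J40; Secondary 49K40, 47H05, 91A12

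## 1. Introduction

Let $\Omega$ be a nonempty open convex subset of a real Banach space $X\ne\{0\}$. Denote by $\mathcal K$ the family of *bodies*, that is, of closed bounded convex subsets of $X$ which lie in $\Omega$ and have nonempty interior. We equip $\mathcal K$ with the Hausdorff distance $d_H$. An operator $T:\Omega\to2^{X^*}$ defines, for each $K\in\mathcal K$, the problem

$$(P_K)\qquad \text{find } x\in K \text{ and } x^*\in T(x) \text{ with } \langle x^*,y-x\rangle\ge0,\ \forall y\in K.$$

We write $S_T(K)$ for the set of solutions $x$, and we call $x^*$ a *multiplier*. Solutions which have a nonzero multiplier are the *star-solutions*.

Stability theory deduces continuity properties of the solution map from monotonicity properties of the operator. Ait Mansour and Aussel [2] showed that, for star-solutions and under weak continuity assumptions, quasimonotonicity is enough to make the solution map closed. Further qualitative results are in [3], and Hölder estimates are in [1]. These works leave open how far the class of stable problems extends, and whether quasimonotonicity is merely a convenient sufficient condition.

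Here we reason in the opposite direction. We are given only a solution map, with no operator, objective function or preference behind it. A *rule* is a map $S$ on $\mathcal K$ such that $\emptyset\ne S(K)\subset K$ for every $K$. We call it *regular* if it has the following properties.

* **(R1)** *Consistency:* if $L\subset K$, then $S(K)\cap L\subset S(L)$.
* **(R2)** *Closedness:* if $K_n\to K$ in $\mathcal K$, $x_n\in S(K_n)$ and $\|x_n-x\|\to0$, then $x\in S(K)$.
* **(R3)** Each set $S(K)$ is convex.
* **(R4)** *Inactive constraints are ignored:* if $x\in S(K)\cap\operatorname{int}K$, then $x\in S(L)$ for every body $L$ containing $x$.

Properties (R1) and (R4) hold for the solution map of any variational inequality. Property (R2) is the kind of stability obtained in [2, Th. 4.2], required only along Hausdorff convergent sequences rather than Mosco convergent ones.

Our main result, Theorem 4.1, is that **every regular rule is the solution map of a quasimonotone variational inequality**. More precisely, regular rules correspond bijectively to the maximal *firmly quasimonotone* operators (Definition 2.1) whose problems $(P_K)$ are all solvable. In finite dimensions this solvability is equivalent to proper quasimonotonicity. For single-valued rules, (R1) and (R2) alone give the representation. No compactness, reflexivity or smoothness of the space is needed.

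Section 2 introduces the class of operators. In Section 3 we use the drop theorem to show that local solutions of a regular rule are global. Section 4 contains the representation theorem and its quantitative form. Section 5 deals with quasiconvex programming and bargaining.

## 2. Preliminaries

The closed ball with centre $x$ and radius $r$ is $\overline B(x,r)$, and $]x,y[$ is an open segment. For $x\in\Omega$ and $K\in\mathcal K$, the *drop* $D(x,K)=\operatorname{conv}(\{x\}\cup K)$ is a body, and
$$d_H(D(x,K),D(x',K))\le\|x-x'\|.$$
If $x\in K$, then $K\cap\overline B(x,r)$ is a body for every $r>0$.

In the following definitions all pairs are taken in the graph $\operatorname{gr}T$. The operator $T$ is

* *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$;
* *properly quasimonotone* if $\min_i\langle y_i^*,x-y_i\rangle\le0$ whenever $x\in\operatorname{conv}\{y_1,\dots,y_m\}$;
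* *cyclically quasimonotone* if $\min_{1\le i\le m}\langle x_i^*,x_{i+1}-x_i\rangle\le0$ whenever $x_{m+1}=x_1$.

**Definition 2.1.** The operator $T$ is *firmly quasimonotone* if, for all $(x,x^*),(y,y^*)\in\operatorname{gr}T$,
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ y^*\ne0\ \text{ and }\ \langle y^*,y-x\rangle\ge0 .$$
It is *maximal* if its graph cannot be enlarged within $\Omega\times X^*$ without losing this property.

Every pseudomonotone operator is firmly quasimonotone, and so is $T\setminus\{0\}$ for every quasimonotone $T$. The definition thus covers both the classical solutions of pseudomonotone problems and the star-solutions of quasimonotone ones.

Let us say that $(x,x^*)$ *points to* $y$ if $x^*=0$ or $\langle x^*,y-x\rangle>0$. Firm quasimonotonicity means that two elements of the graph never point to each other's base points, unless both functionals vanish. Put
$$V_T(x)=\{y\in\Omega:\ (y,y^*)\text{ points to }x\text{ for some }y^*\in T(y)\}.$$
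Then $T$ is firmly quasimonotone if and only if
$$\langle x^*,y-x\rangle\le0,\qquad\forall (x,x^*)\in\operatorname{gr}T,\ \forall y\in V_T(x).\tag{1}$$
By examining which single pairs can be added to the graph, we see that such an operator is maximal if and only if, for every $x\in\Omega$,

* **(M1)** $T(x)$ contains every $x^*\neq0$ such that $\langle x^*,y-x\rangle\le0$ for all $y\in V_T(x)$;
* **(M2)** $0\in T(x)$ whenever $\langle y^*,x-y\rangle\le0$ for all $(y,y^*)\in\operatorname{gr}T$.

Maximality for quasimonotone operators is studied in [4, 8]. Condition (M1) adapts the normal cone description given in [8].

A solution of $(P_K)$, together with its multiplier, points to every element of $\operatorname{int}K$. Conversely, if $(y,y^*)\in\operatorname{gr}T$ points to $x\in\Omega$, then $y\in S_T(D(y,\overline B(x,\delta)))$ for small $\delta$. Hence, for any operator,
$$V_T(x)=\{y:\ y\in S_T(K)\text{ for some }K\in\mathcal K\text{ with }x\in\operatorname{int}K\}.\tag{2}$$
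For a firmly quasimonotone $T$, the same observation gives the Minty inequality
$$\langle y^*,x-y\rangle\le0,\qquad\forall x\in S_T(K),\ \forall y\in\operatorname{int}K,\ \forall y^*\in T(y).\tag{3}$$

Finally, we attach to a rule $S$ the sets
$$A(x)=\bigcup\{\operatorname{int}K:\ x\in S(K)\},\qquad V(x)=\{y\in\Omega:\ x\in A(y)\},\qquad Z=\{x\in\Omega:\ x\in A(x)\}.$$
Under (R4), $Z$ is the set of points which are selected from every body containing them. In particular $A(z)=\Omega$ for $z\in Z$. If (R2) also holds, then $Z$ is closed in $\Omega$. Indeed, if $z_n\in Z$ and $z_n\to z\in\Omega$, then $z_n$ is eventually selected from a fixed small ball around $z$, and therefore so is $z$.

## 3. Round bodies, drops and locality

A body $K$ will be called *round at* $x\in K$ if $]x,y[\subset\operatorname{int}K$ for all $y\in K\setminus\{x\}$.

**Lemma 3.1.** *Let $x\in K\in\mathcal K$. For small $\varepsilon>0$ there are bodies $K_\varepsilon$, round at $x$, such that $K_\varepsilon\setminus\{x\}\subset\operatorname{int}K$ and $K_\varepsilon\to K$ as $\varepsilon\to0$. Each point of $\operatorname{int}K$ belongs to $\operatorname{int}K_\varepsilon$ for $\varepsilon$ small enough.*

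**Proof.** The function $d=\operatorname{dist}(\cdot,X\setminus K)$ is continuous, and it is concave on $K$. Thus
$$K_\varepsilon=\{y\in K:\ d(y)\ge\varepsilon\|y-x\|^2\}$$
is closed and convex, contains $x$, and is contained in $\{x\}\cup\operatorname{int}K$. Points at which the inequality is strict are interior to $K_\varepsilon$, which proves the last assertion. If $y\in K_\varepsilon\setminus\{x\}$ and $0<t<1$, then
$$d(x+t(y-x))\ge t\,d(y)>\varepsilon t^2\|y-x\|^2 ,$$
so $K_\varepsilon$ is round at $x$. Finally, fix $a\in\operatorname{int}K$ and put $t=\varepsilon(\operatorname{diam}K)^2/d(a)$. When $t\le1$, concavity gives $(1-t)K+ta\subset K_\varepsilon$. Hence $K_\varepsilon\to K$. □

We need the drop theorem of Daneš [9] in the following form; see also [15].

**Lemma 3.2.** *Let $B$ be a body and let $F\subset\Omega$ be nonempty, bounded and closed in $X$, with $\delta=\inf_{y\in F}\operatorname{dist}(y,B)>0$. Then $D(y,B)\cap F=\{y\}$ for some $y\in F$.*

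**Proof.** Put $\varphi=\operatorname{dist}(\cdot,B)$ and $c=\delta/\operatorname{diam}(F\cup B)$. Ekeland's variational principle gives $y\in F$ such that $\varphi(w)>\varphi(y)-c\|w-y\|$ for all $w\in F\setminus\{y\}$. On the other hand, any $w=(1-t)y+tb$ with $b\in B$ and $t\in[0,1]$ satisfies
$$\varphi(w)\le\varphi(y)-t\delta\le\varphi(y)-c\|w-y\|.\qquad\square$$

The next proposition is the central step. In infinite dimensions a map with closed graph may jump along a path of bodies, so we cannot argue by connectedness. We use a drop to produce a tie between two distant solutions.

**Proposition 3.3.** *Let $S$ be a rule which is either regular, or single-valued, consistent and closed. If $x\in K\in\mathcal K$ and $x\in S(K\cap\overline B(x,r))$ for some $r>0$, then $x\in S(K)$.*

**Proof.** By (R1), the hypothesis passes to the bodies $K_\varepsilon$ of Lemma 3.1. By (R2), the conclusion passes from them back to $K$. So we may suppose that $K$ is round at $x$. In the regular case we may also suppose that $x\notin Z$.

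Put $B=K\cap\overline B(x,r/2)$. We claim that, for every body $L$,
$$B\subset L\subset K\ \text{ and }\ x\in S(L)\quad\Longrightarrow\quad S(L)=\{x\}.\tag{4}$$
This is obvious for a single-valued rule. In the regular case, suppose that $y\in S(L)\setminus\{x\}$. The points of $]x,y[$ close to $x$ belong to $\operatorname{int}B$ by roundness, and to $S(L)$ by (R3). They therefore belong to $Z$. As $Z$ is closed in $\Omega$, we get $x\in Z$, a contradiction.

Assume now that $x\notin S(K)$, and define
$$F=\{y\in K\setminus\{x\}:\ y\in S(D(y,B))\}.$$
By (R1), $F$ contains $S(K)$, so it is nonempty. If $y\in K\cap\overline B(x,r)$, then $D(y,B)\subset K\cap\overline B(x,r)$. Hence $x\in S(D(y,B))$, and (4) shows that $y\notin F$. Thus $F$ does not meet $\overline B(x,r)$. It follows that $F$ is closed, by (R2), and that its distance from $B$ is at least $r/2$.

Choose $y\in F$ with $D(y,B)\cap F=\{y\}$. For $0<t<1$ put
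$$L_t=D((1-t)y+tx,B)\subset D(y,B).$$
On $L_t$ the distance to $B$ is at most $(1-t)\operatorname{dist}(y,B)$. So $y\notin L_t$, and $L_t\cap F=\emptyset$. But every $w\in S(L_t)$ belongs to $S(D(w,B))$ by (R1), hence to $F\cup\{x\}$. Consequently $S(L_t)=\{x\}$.

Letting $t\to0$, we obtain $x\in S(D(y,B))$. This set also contains $y$, which contradicts (4). □

**Corollary 3.4.** *Every single-valued, consistent and closed rule is regular.*

**Proof.** Only (R4) needs checking. Let $x\in S(K)\cap\operatorname{int}K$ and $x\in L\in\mathcal K$. For small $r$ we have $L\cap\overline B(x,r)\subset K$. So $x\in S(L\cap\overline B(x,r))$, and Proposition 3.3 applies. □

## 4. Representation of solution rules

For single-valued rules, (R1) is Nash's independence of irrelevant alternatives [14], and the closest earlier results come from choice theory. Peters and Wakker [16] proved that a continuous Pareto optimal choice function with this property, defined on the compact convex subsets of the positive quadrant, maximizes a function. In higher dimensions that conclusion requires the strong axiom of revealed preference. Brandl and Brandt [7] represent upper semicontinuous rules on a simplex by convex binary relations, but they assume an expansion axiom in addition to (R1).

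Both results are finite-dimensional. The next theorem holds in every Banach space and assumes neither acyclicity nor that expansion axiom. To our knowledge it is new even for single-valued rules in $\mathbb R^3$.

**Theorem 4.1.** *For a rule $S$, the following assertions are equivalent:*

i) *$S$ is regular;*

ii) *$S=S_T$ for a maximal firmly quasimonotone operator $T:\Omega\to2^{X^*}$.*

*The operator in ii) is unique, and it contains every firmly quasimonotone operator with solution map $S$. Writing $N(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0,\ \forall y\in V(x)\}$, it is given by*
$$T(x)=N(x)\ \text{ if }x\in Z,\qquad T(x)=N(x)\setminus\{0\}\ \text{ if }x\notin Z.\tag{5}$$

Formula (5) is a normal operator in the spirit of [6], with $V(x)$ in place of a strict sublevel set. In two important cases (R4) disappears from the hypotheses.

**Corollary 4.2.** *Let $S$ be a consistent and closed rule.*

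a) *If $S$ is single-valued, it is the solution map of a quasimonotone operator with at most one zero.*

b) *If each $S(K)$ is a convex subset of the boundary of $K$, then $S$ is the star-solution map of a quasimonotone operator.*

**Proof.** In a), $S$ is regular by Corollary 3.4. Two distinct points of $Z$ would both be selected from any body containing them, so $Z$ has at most one element. In b), (R4) is vacuous and $Z=\emptyset$, so all multipliers are nonzero. □

**Example 4.3.** If one of (R2), (R3), (R4) is omitted, the rule need not be the solution map of any operator at all. Take $\Omega=X$.

a) The lexicographic minimum in $\mathbb R^2$ fails only (R2). If it were $S_T$, discs would show that each $T(x)$ contains a nonnegative multiple of $(1,0)$. The whole left side of a square would then be selected.

b) In $\mathbb R$, the rule which selects the points farthest from $0$ fails only (R3). It selects $-1$ from $[-1,0]$ but not from $[-1,2]$, although the condition on a multiplier at $-1$ is the same for both intervals.

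c) The rule $S([a,b])=[\max\{a,b-1\},b]$ fails only (R4), which every $S_T$ satisfies.

### 4.1. From the rule to the operator

Throughout this subsection $S$ is regular.

**Lemma 4.4.** *Let $x,y\in\Omega$ and $K\in\mathcal K$.*

a) *If $y\in A(x)$ and $x\in A(y)$, then $x,y\in Z$.*

b) *If $x\in S(K)$, $y\ne x$ and $]x,y[$ meets $\operatorname{int}K$, then $y\in A(x)$.*

c) *If $K$ is round at $x$, then $S(K)\setminus\{x\}\subset V(x)$.*

d) *If $x\in K\setminus S(K)$, then $V(x)$ meets $\operatorname{int}K$.*

**Proof.** a) The case $x=y$ is the definition of $Z$. Otherwise, choose bodies $L$ and $M$ with $x\in S(L)$, $y\in\operatorname{int}L$, $y\in S(M)$ and $x\in\operatorname{int}M$. Then $]x,y[\subset\operatorname{int}(L\cap M)$, so $L\cap M$ is a body. By (R1) and (R3), $[x,y]\subset S(L\cap M)$. Thus $]x,y[\subset Z$, and we conclude because $Z$ is closed in $\Omega$.

b) Choose $t\in\,]0,1[$ with $x+t(y-x)\in\operatorname{int}K$. For small $\delta<\|y-x\|$, the set $L=D(x,\overline B(y,\delta))$ is a body and $x+t(L-x)\subset K$. With $r=t(\|y-x\|-\delta)$ we have
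$$L\cap\overline B(x,r)\subset x+t(L-x)\subset K.$$
By (R1) and Proposition 3.3, $x\in S(L)$. Since $y\in\operatorname{int}L$, the assertion follows.

c) If $w\in S(K)\setminus\{x\}$, then $]w,x[\subset\operatorname{int}K$. By b), $x\in A(w)$.

d) By (R2), $x\notin S(K_\varepsilon)$ for one of the bodies of Lemma 3.1. Any $w\in S(K_\varepsilon)$ then lies in $\operatorname{int}K$, and it lies in $V(x)$ by c). □

Multipliers will be obtained from the following convexity property.

**Proposition 4.5.** *For $x\in\Omega\setminus Z$, the set $\Omega\setminus A(x)$ is convex and contains $\{x\}\cup V(x)$.*

**Proof.** The inclusion follows from the definition of $Z$ and Lemma 4.4 a). To prove convexity, translate so that $x=0$. Suppose that $y_1,y_2\in\Omega\setminus A(0)$ and $z\in\,]y_1,y_2[\,\cap A(0)$. Note that $z\ne0$.

If $y_1$ and $y_2$ are linearly dependent, then $z\in\,]0,y_i[$ for some $i$. Lemma 4.4 b) gives $y_i\in A(0)$, which is false. So they are independent, and there is $\ell\in X^*$ with
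$$\ell(y_1)<0=\ell(z)<\ell(y_2).$$

Put $P=[y_1,y_2]+\overline B(0,\delta)$. The set $\{w\in P:|\ell(w)|\le\delta\|w\|^2\}$ shrinks to $z$ as $\delta\to0$. Fix $\delta$ so small that this set lies in the open set $A(0)$, that $P\subset\Omega$, and that $|\ell(y_i)|>\delta\|y_i\|^2$ for $i=1,2$.

By Lemma 3.1 there is a body $K\subset D(0,P)$, round at $0$, with $y_1,y_2\in\operatorname{int}K$. A nonzero $y\in K$ has the form $tw$ with $w\in P$ and $0<t\le1$. If $|\ell(y)|\le\delta\|y\|^2$, then $|\ell(w)|\le\delta\|w\|^2$, so $w\in A(0)$. Since $tA(0)\subset A(0)$, we obtain
$$y\in K\setminus\{0\},\quad|\ell(y)|\le\delta\|y\|^2\quad\Longrightarrow\quad y\in A(0).\tag{6}$$

Consider the sets
$$K_1=\{y\in K:\ \ell(y)\le-\delta\|y\|^2\},\qquad K_2=\{y\in K:\ \ell(y)\ge\delta\|y\|^2\}.$$
They are closed and convex, and $y_i\in\operatorname{int}K_i$. They are round at $0$, because the defining inequality becomes strict when $y\ne0$ is replaced by $ty$ with $0<t<1$.

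Let $L$ be any of the bodies $K,K_1,K_2$. Its interior contains a point outside $A(0)$, so $0\notin S(L)$. By Lemma 4.4 c), $S(L)\subset V(0)\subset\Omega\setminus A(0)$. Hence (6) gives
$$|\ell(w)|>\delta\|w\|^2,\qquad\forall w\in S(K)\cup S(K_1)\cup S(K_2).\tag{7}$$

Pick $w_i\in S(K_i)$. By (7), $K_i$ coincides with $K$ near $w_i$. So (R1) and Proposition 3.3 give $w_i\in S(K)$. Since $\ell(w_1)<0<\ell(w_2)$ and $S(K)$ is convex, $S(K)$ meets $\ker\ell$. This contradicts (7). □

**Proof of Theorem 4.1, i) ⇒ ii) and uniqueness.** Define $T$ by (5). We first show that $S(K)=S_T(K)$. Both sets contain $K\cap Z$, so consider $x\in K\setminus Z$.

Suppose that $x\in S(K)$. Then $\operatorname{int}K$ is disjoint from the convex set $\Omega\setminus A(x)$, and a closed hyperplane separates the two. It passes through $x$, because $x$ belongs both to $K$ and to $\Omega\setminus A(x)$. We obtain $x^*\ne0$ such that $\langle x^*,\cdot-x\rangle$ is nonnegative on $K$ and nonpositive on $V(x)$. Thus $x\in S_T(K)$.

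Conversely, suppose that $x\in S_T(K)$, with multiplier $x^*$. Since $x^*\neq0$, the function $\langle x^*,\cdot-x\rangle$ is positive on $\operatorname{int}K$. So $\operatorname{int}K$ does not meet $V(x)$, and $x\in S(K)$ by Lemma 4.4 d).

Now (2) gives $V_T=V$. Properties (1) and (M1) are therefore immediate from (5). For (M2), assume that $\langle y^*,x-y\rangle\le0$ on $\operatorname{gr}T$. A solution on a small ball $\overline B(x,r)$ points to $x$, so its multiplier must vanish. Hence $Z$ meets every such ball. It follows that $x\in Z$ and $0\in T(x)$.

Finally, let $T'$ be firmly quasimonotone with $S_{T'}=S$. Its zeros belong to $Z$, and $V_{T'}=V$ by (2). So (1) gives $\operatorname{gr}T'\subset\operatorname{gr}T$, with equality if $T'$ is maximal. □

### 4.2. From the operator to the rule

The converse rests on a comparison with Minty solutions, as in [2, 5]. Maximality and solvability replace the sign-continuity used there.

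**Proof of Theorem 4.1, ii) ⇒ i).** Property (R1) is clear. An interior solution has multiplier $0$, which proves (R4). By firm quasimonotonicity and (M2),
$$Z=\{x\in\Omega:\ 0\in T(x)\}=\{x\in\Omega:\ \langle y^*,x-y\rangle\le0,\ \forall(y,y^*)\in\operatorname{gr}T\}.\tag{8}$$
In particular, $Z$ is convex and closed in $\Omega$.

For (R2), let $K_n\to K$, $x_n\in S_T(K_n)$ and $x_n\to x$. Then $x\in K$. If infinitely many $x_n$ lie in $Z$, then $x\in Z$ and we are done. Otherwise, for large $n$, let $u_n$ be a multiplier of $x_n$ divided by its norm, and let $u$ be a weak* cluster point of $(u_n)$. We have
$$\langle u_n,y-x_n\rangle\ge-d_H(K_n,K),\qquad\forall y\in K.$$
It follows that $\langle u,y-x\rangle\ge0$ on $K$. If $\overline B(a,\rho)\subset K$, the same inequality gives $\langle u_n,a-x_n\rangle\ge\rho-d_H(K_n,K)$, so $u\ne0$. Every $y\in V_T(x)$ belongs to $V_T(x_n)$ for large $n$, and (1) yields $\langle u,y-x\rangle\le0$. By (M1), $u\in T(x)$. Hence $x\in S_T(K)$.

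For (R3), suppose first that $Z$ meets $\operatorname{int}K$. Firm quasimonotonicity then excludes nonzero multipliers, so $S_T(K)=K\cap Z$ is convex. If $Z$ does not meet $\operatorname{int}K$, we claim that
$$S_T(K)=\{x\in K:\ \langle y^*,x-y\rangle\le0,\ \forall y\in\operatorname{int}K,\ \forall y^*\in T(y)\},$$
which is again convex. One inclusion is (3). Let $x$ belong to the right-hand side, and take $K_\varepsilon$ from Lemma 3.1. A solution $y\ne x$ on $K_\varepsilon$ would lie in $\operatorname{int}K$ and would have a multiplier $y^*\ne0$. Since $(x+y)/2\in\operatorname{int}K_\varepsilon$, we would get $\langle y^*,x-y\rangle>0$, which is excluded. As $S_T(K_\varepsilon)$ is nonempty, it equals $\{x\}$. Then $x\in S_T(K)$ by (R2). □

In Theorem 4.1 the solvability of all the problems $(P_K)$ is part of the definition of a rule. In finite dimensions it can be read directly from the operator. The first half of the following proof is an argument of John [12], and the second is a maximal element argument in the style of [11].

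**Proposition 4.6.** *Let $\dim X<\infty$. The map $T\mapsto S_T$ is a bijection from the maximal firmly quasimonotone operators which are properly quasimonotone onto the regular rules.*

**Proof.** Let $T$ be maximal firmly quasimonotone. We must show that all the problems $(P_K)$ are solvable if and only if $T$ is properly quasimonotone.

Assume solvability. Suppose that $x=\sum\lambda_iy_i$ is a convex combination with $\langle y_i^*,x-y_i\rangle>0$ and $y_i^*\in T(y_i)$ for $i=1,\dots,m$, where $m$ is minimal. Put $P=\operatorname{conv}\{y_1,\dots,y_m\}$. Apply (3) to $P+\overline B(0,\varepsilon)$ and let $\varepsilon\to0$. This gives a convex combination $w=\sum\mu_iy_i$ with $\langle y_i^*,w-y_i\rangle\le0$ for all $i$. In particular $\lambda\neq\mu$. The points $x+t(x-w)$, $t\ge0$, satisfy the same strict inequalities as $x$. For the largest $t$ such that $\lambda+t(\lambda-\mu)\ge0$, one coefficient vanishes. This contradicts the minimality of $m$.

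Conversely, let $T$ be properly quasimonotone and let $K\in\mathcal K$. Formula (8) still describes the set $Z$ of zeros of $T$, and we may assume that $K\cap Z=\emptyset$. For $x\in K$, the set $V_T(x)$ is nonempty by (M2).

We claim that $x\notin\operatorname{conv}V_T(x)$. Otherwise, since $Z$ is convex and $x\notin Z$, there are $(y_i,y_i^*)\in\operatorname{gr}T$ with $\langle y_i^*,x-y_i\rangle>0$ and a point $w\in\operatorname{conv}\{y_i\}$ such that $x=w$, or $x\in\,]w,z[$ for some $z\in Z$. By (8), $\langle y_i^*,w-y_i\rangle>0$ for all $i$ in both cases. This contradicts proper quasimonotonicity.

The set $\Gamma(x)=\{x+t(y-x):t>0,\ y\in\operatorname{conv}V_T(x)\}$ is therefore convex and does not contain $x$. The map $x\mapsto\Gamma(x)\cap\operatorname{int}K$ is lower semicontinuous, because each element of $V_T(x)$ belongs to $V_T(x')$ for $x'$ near $x$. If all its values were nonempty, it would have a continuous selection by Michael's theorem for finite-dimensional convex values [13, Th. 3.1‴]. That selection would have no fixed point, contradicting Brouwer's theorem.

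So $\Gamma(x)\cap\operatorname{int}K=\emptyset$ for some $x\in K$. Separation gives $x^*\ne0$ such that $\langle x^*,\cdot-x\rangle$ is nonnegative on $K$ and nonpositive on $V_T(x)$. By (M1), $x\in S_T(K)$. □

### 4.3. Hölder stability

The estimates of [1] rely on a strong form of quasimonotonicity. For single-valued consistent rules, a condition of this kind is also necessary.

**Theorem 4.7.** *Let $\Omega=X$ and $0<\alpha\le1$. Let $s$ be a single-valued, consistent and closed rule, with operator $T$ given by (5). The following are equivalent:*

i) *for every $R>0$ there is $C>0$ such that $\|s(K)-s(L)\|\le C\,d_H(K,L)^\alpha$ for all bodies $K,L\subset\overline B(0,R)$;*

ii) *for every $R>0$ there is $c>0$ such that*
$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le-c\|x-y\|^{1/\alpha}$$
*for all $x,y\in\overline B(0,R)$ and all $x^*\in T(x)$, $y^*\in T(y)$ of norm one.*

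**Proof.** i) ⇒ ii). Denote the minimum by $-m$. Quasimonotonicity gives $0\le m\le2R$. Let $m<\delta\le2R+1$, and choose $e$ with $\|e\|\le2$ and $\langle x^*,e\rangle=1$. The function $\langle x^*,\cdot-x\rangle$ is nonnegative on
$$K=D(x,\overline B(y+2\delta e,\delta)),$$
so $s(K)=x$. Moreover $d_H(K,[x,y])\le5\delta$. In the same way we find $L$ with $s(L)=y$ and $d_H(L,[x,y])\le5\delta$. Both bodies lie in $\overline B(0,11R+5)$. Hence $\|x-y\|\le C(10\delta)^\alpha$, with $C$ depending only on $R$. Now let $\delta\downarrow m$.

ii) ⇒ i). Put $x=s(K)$, $y=s(L)$ and $\delta=d_H(K,L)$. There is $x^*\in T(x)$ of norm one with $\langle x^*,y-x\rangle\ge-\delta$. If $x\notin Z$, take a normalized multiplier. If $x\in Z$, then $V(x)=Z=\{x\}$ by Lemma 4.4 a), so $T(x)=X^*$ and the choice is again possible. Choose $y^*$ symmetrically. Then ii) gives $c\|x-y\|^{1/\alpha}\le\delta$. □

## 5. Application to quasiconvex programming and bargaining

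We first determine which regular rules come from optimization. Let us say that $f:\Omega\to\mathbb R$ *ranks* the rule $S$ if
$$f(x)<f(y),\qquad\forall K\in\mathcal K,\ \forall x\in S(K),\ \forall y\in K\setminus S(K).$$
For a single-valued rule this means exactly that $S(K)=\operatorname{argmin}_Kf$ for every body $K$.

The integration of cyclically quasimonotone maps in finite dimensions is studied in [10]. For the operator of a regular rule, Proposition 4.5 allows a short argument in any separable Banach space, based on Rader's construction of a utility function [17].

**Theorem 5.1.** *Let $X$ be separable and let $S$ be a regular rule, with operator $T$ given by (5). The following are equivalent:*

i) *some function ranks $S$;*

ii) *$T$ is cyclically quasimonotone;*

iii) *some lower semicontinuous quasiconvex function ranks $S$.*

**Proof.** Write $x\succ y$ if $y\in A(x)\setminus Z$. If $x^*\in T(x)$ and $\langle x^*,y-x\rangle>0$, then $x\succ y$ by (2) and (8). Conversely, if $x\succ y$ and $x\notin Z$, such an $x^*$ exists by (2). A cycle of $\succ$ contains no point of $Z$. So ii) holds if and only if $\succ$ has no cycle.

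i) ⇒ ii). If $x\succ y$, there is a body $K$ with $x\in S(K)$ and $y\in\operatorname{int}K\setminus Z$. Then $y\notin S(K)$, so $f(x)<f(y)$. This excludes cycles.

ii) ⇒ iii). Let $(U_k)_{k\ge1}$ be a countable base of the open set $\Omega\setminus Z$. Let $G_k$ consist of $U_k$ and of all points $y$ reached by a chain $u\succ\dots\succ y$ with $u\in U_k$. Each $G_k$ is open and disjoint from $Z$. Hence
$$f=\sum_k2^{-k}\mathbf 1_{G_k}$$
is lower semicontinuous, nonnegative, and zero on $Z$.

Let $x\succ y$. Every $G_k$ containing $x$ contains $y$. If $k$ is chosen with $y\in U_k\subset A(x)\setminus Z$, then $x\notin G_k$, because there is no cycle. Thus $f(x)<f(y)$.

To see that $f$ ranks $S$, let $x\in S(K)$ and $y\in K\setminus S(K)$. Then $y\notin Z$. If $x\in Z$, then $x\succ y$. If $x\notin Z$, Lemma 4.4 d) gives $w\in\operatorname{int}K\subset A(x)$ with $w\succ y$. By Lemma 4.4 a), $w\notin Z$, so $x\succ w\succ y$. In both cases $f(x)<f(y)$.

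Finally, suppose that $z\in\,]a,b[$ and $f(z)>t=\max\{f(a),f(b)\}$. Take a closed ball around $z$, contained in $\Omega$, on which $f>t$, and let $w$ be selected from it. Then $w\notin Z$ and $z\in A(w)$. By Proposition 4.5, one of the endpoints, say $a$, belongs to $A(w)$. By Lemma 4.4 a), $a\notin Z$. Hence $f(a)>f(w)>t$, a contradiction. So $f$ is quasiconvex.

The implication iii) ⇒ i) is trivial. □

**Example 5.2.** Variational inequalities cannot be replaced by optimization problems in Corollary 4.2 a). Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and put $T_0(x)=x+2Jx$. This operator is continuous and strongly monotone, so $S_{T_0}$ is a single-valued, consistent and closed rule. For a unit vector $x$ we have $\langle T_0(x),Jx-x\rangle=1$. The points $x,Jx,J^2x,J^3x$ thus violate cyclic quasimonotonicity. Since the operator (5) contains $T_0$, no function ranks this rule.

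We end with an $n$-person counterpart of the theorem of Peters and Wakker [16], in which no acyclicity is assumed. Let $\mathcal B$ be the family of compact convex sets $K\subset\mathbb R^n_+$ which meet $\mathbb R^n_{++}$ and are *comprehensive*: $0\le y\le x\in K$ implies $y\in K$. Let $\Delta$ be the unit simplex of $\mathbb R^n_+$. A point of $K$ is *Pareto optimal* if no other point of $K$ is at least as large in every coordinate.

**Theorem 5.3.** *Let $\varphi:\mathcal B\to\mathbb R^n_{++}$ satisfy $\varphi(K)\in K$ for all $K$. The following are equivalent:*

i) *$\varphi$ is continuous for $d_H$, its values are Pareto optimal, and $\varphi(L)=\varphi(K)$ whenever $\varphi(K)\in L\subset K$;*

ii) *there is a map $\Lambda$, with closed graph in $\mathbb R^n_{++}\times\Delta$ and with nonempty convex values in $\Delta\cap\mathbb R^n_{++}$, such that*
$$\max\{\langle p,y-x\rangle,\langle q,x-y\rangle\}>0\qquad\text{for }x\ne y,\ p\in\Lambda(x),\ q\in\Lambda(y),\tag{9}$$
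*and such that $\varphi(K)$ is, for every $K\in\mathcal B$, the unique $x\in K\cap\mathbb R^n_{++}$ which maximizes $\langle p,\cdot\rangle$ on $K$ for some $p\in\Lambda(x)$.*

Such a bargaining solution therefore maximizes a weighted sum of the payoffs, and the admissible weights depend only on the outcome.

**Proof.** i) ⇒ ii). Take $\Omega=\mathbb R^n_{++}$. For a body $K\subset\Omega$, put
$$\widehat K=(K-\mathbb R^n_+)\cap\mathbb R^n_+\in\mathcal B,\qquad s(K)=\varphi(\widehat K).$$
Pareto optimality gives $s(K)\in K$. The rule $s$ is consistent, and it is closed because $d_H(\widehat K,\widehat L)\le d_H(K,L)$. By Corollary 3.4 and Theorem 4.1, $s=S_T$ with $T$ given by (5).

Let $p\in-T(x)$. For small $r$, the point $x$ is selected from $\{y\in\overline B(x,r):\langle p,y-x\rangle\le0\}$. If $p_i\le0$ for some $i$, this body contains $x+re_i$, against Pareto optimality. Hence $-T(x)\subset\mathbb R^n_{++}$.

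Put $\Lambda(x)=(-T(x))\cap\Delta$. These sets are convex by (5). The graph of $\Lambda$ is closed by (1) and (M1), as in the proof of (R2) in Subsection 4.2. Applying this to the solutions on the balls $\overline B(x,1/k)$ shows that $\Lambda(x)\neq\emptyset$.

Let $K\in\mathcal B$, $x=\varphi(K)$ and $y\in K\cap\Omega$. The set
$$L=\{z\in K:\ z_i\ge\tfrac12\min\{x_i,y_i\},\ i=1,\dots,n\}$$
is a body which coincides with $K$ near $x$ and near $y$. Since $x\in\widehat L\subset K$, we have $S_T(L)=\{x\}$. So $y$ maximizes $\langle p,\cdot\rangle$ on $K$ for some $p\in\Lambda(y)$ if and only if $y=x$. If (9) failed for two points $x\ne y$, both would have this property in the comprehensive hull of $[x,y]$. This is impossible.

ii) ⇒ i). Pareto optimality follows from the positivity of the weights, and independence follows from uniqueness. For continuity, let $K_k\to K$ in $\mathcal B$, put $x=\varphi(K)$, and fix a ball $\overline B(x,r)\subset\mathbb R^n_{++}$. For large $k$, Kakutani's theorem gives $x_k\in K_k\cap\overline B(x,r)$ which maximizes $\langle p_k,\cdot\rangle$ on this set for some $p_k\in\Lambda(x_k)$.

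Any cluster point $(y,q)$ of $(x_k,p_k)$ satisfies $y\in K$, $q\in\Lambda(y)$ and $\langle q,x-y\rangle\le0$. Also $\langle p,y-x\rangle\le0$ for some $p\in\Lambda(x)$. By (9), $y=x$, so $x_k\to x$. For large $k$ the ball constraint is inactive at $x_k$, and hence $x_k=\varphi(K_k)$. □
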